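# Can switching the GPS off make a home-range estimate worse?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A GPS collar with a given battery can run without interruption, or it can be switched on and off so that the same battery spans a longer period. The second option gives less correlated data and is usually taken to be better. We ask whether this is always so when the animal follows a stationary reflected Brownian motion with gradient drift. Let $M$ and $M^{\rm ON}$ be the probabilities that a given region goes undetected under the two options. We prove that $M^{\rm ON}\le M^{\kappa(\sigma)}$, where $\sigma$ is the total off time divided by the logarithmic Sobolev constant of the motion, $\kappa(\sigma)=1$ for $\sigma\ge1$, and $\kappa(\sigma)=\tanh(1-\sigma)/(1-\sigma)$ for $\sigma<1$. The exponent is best possible for every $\sigma<1$. Hence switching off is harmless once the total off time passes a sharp threshold. Below it, three bursts can already make a large Hausdorff error arbitrarily many times more likely. Over all schedules, periodic or not, the sharp exponent is $\tanh1\approx0.76$.

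## 1 Introduction

The home range of an animal is the region it uses in its ordinary activities (Burt, 1943). Cholaquidis et al. (2016, 2021) model it as the domain $S$ of a reflected Brownian motion, with or without drift, and estimate it from one trajectory. Van Werde and Sanders (2024) use a related model to recover barriers, and Guillaume (2026) studies the recovery of the topology of $S$.

The battery limits how much of the trajectory can be recorded. Cholaquidis, Fraiman and Hernández-Banadik (2021), cited below as CFH, therefore study the *on–off scheme*: $p$ bursts of length $\delta_1$, separated by gaps of length $\delta_2$. They prove consistency in Hausdorff distance. They also compare the scheme numerically with uninterrupted observation on $[0,p\delta_1]$, which uses the same battery. The on–off scheme wins, and they relate this to the rule that less correlation means a larger effective sample size (Noonan et al., 2019).

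We ask whether that comparison is a theorem. With the battery fixed, can inserting gaps make things worse, and if so by how much?

For the variance of a time average the answer is no. The process is reversible, so the autocovariance of any function of the position is nonincreasing in the lag, and gaps can only lengthen the lags. The error of a set estimator, however, is governed by the regions that the record misses, and the probability of missing a region is not determined by covariances.

Two limiting cases follow from known facts. First, the tail of the hitting time of a set by a stationary reversible process is a mixture of exponentials (see Aldous and Brown, 1992). By Jensen's inequality, independent bursts ($\delta_2=\infty$) are therefore at least as good as one long burst. Second, spectral estimates of the kind used by Guillaume (2026) bound the miss probability by $e^{-\lambda_Ap\delta_1}$, where $\lambda_A$ is the principal eigenvalue of the process killed on the region $A$. This settles the exponential rate as the battery grows. For a given battery it is an upper bound for both schemes and does not compare them.

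In operator terms, the question is what happens when the factors in a product of two semigroups are rearranged. Ando, Hiai and Okubo (2000) and Carlen and Lieb (2022) study such rearrangements for traces. A miss probability is a single matrix element rather than a trace, and we know of no earlier sharp comparison for it.

We show that gaps can be harmful, and we find the worst case exactly. We also show that they are never harmful when their *total* length is at least the logarithmic Sobolev constant of the motion. Each gap may then be far too short for consecutive bursts to decorrelate. The inequalities hold at finite horizon, for every open or closed region, with no multiplicative constant.

## 2 Some Preliminaries

We write $B(x,\varepsilon)$ for a closed ball, $B(C,\varepsilon)$ for the closed $\varepsilon$-neighbourhood of a set $C$, $\mu$ for Lebesgue measure and $d_H$ for the Hausdorff distance. For $0\le m\le1$ and $\sigma\geq 0$ put

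$$K(m)=\int_0^1\operatorname{sech}^2(ms)\,ds,\qquad \kappa(\sigma)=K\big((1-\sigma)_+\big).$$

Thus $K(m)=\tanh(m)/m$ for $m>0$. The function $\kappa$ increases strictly from $\kappa(0)=\tanh1$ to $\kappa(1)=1$ and is constant afterwards.

### 2.1 A brief outline of the arguments

The miss probability under uninterrupted observation yields a lower bound for a sum of energy and entropy (Lemma 6.1). We insert this bound into Gross's (1975) differentiation of an $L^q$ norm with a moving index. The index falls during bursts and rises during gaps, and the hyperbolic tangent comes from the equation it solves.

The examples are diffusions with a steep drift, built so that these inequalities are nearly equalities on the exponential scale. All proofs of the theorems are in the Appendix.

### 2.2 Reflected Brownian motion with drift

Let $S\subset\mathbb R^d$ be the closure of a bounded connected open set with $C^2$ boundary, and let $f$ have a Lipschitz gradient on $S$. As in CFH, $X$ solves

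$$dX_t=dB_t-\tfrac12\nabla f(X_t)\,dt+\mathbf n(X_t)\,d\xi_t,$$

where $B_t$ is a Brownian motion, $\mathbf n$ is the inner normal and $\xi$ is the boundary local time. Throughout, $X_0$ has the stationary law $\pi(dx)\propto e^{-f(x)}\mathbb I_S(x)\,dx$. Norms and inner products of functions refer to $\pi$.

The transition semigroup $P_t=e^{t\mathcal L}$ is self-adjoint. Its Dirichlet form is $\mathcal E(\phi)=\frac12\int|\nabla\phi|^2d\pi$ on the Sobolev space $H^1$.

**Definition 2.1.** The *logarithmic Sobolev constant* $\tau$ is the least number such that

$$\operatorname{Ent}(\phi^2):=\int\phi^2\log\phi^2\,d\pi\le\tau\,\mathcal E(\phi)\qquad\text{for all }\phi\in H^1\text{ with }\|\phi\|_2=1.$$

This constant has the units of time. We use the following standard facts (Gross, 1975; Bakry, Gentil and Ledoux, 2014).

**Proposition 2.2.** *We have $0<\tau<\infty$. Moreover:*

*i) If $1<q_0<q_1$ and $q_1-1\le(q_0-1)e^{4t/\tau}$, then $\|P_t\|_{q_0\to q_1}\le1$.*

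*ii) If $S$ is convex and $\nabla^2f\ge\alpha\,\mathrm{Id}$ with $\alpha>0$, then $\tau\le4/\alpha$.*

*iii) The image of $\pi$ under an $\ell$-Lipschitz map has logarithmic Sobolev constant at most $\ell^2\tau$.*

## 3 The On–Off Model Against Uninterrupted Tracking

**Definition 3.1.** A *schedule* is a finite union $I$ of disjoint compact intervals of positive length, called bursts, with $\min I=0$. Its *battery* $b$ is its total length, and its *duration* is $T=\max I$. The recorded set is $X_I=\{X_t:t\in I\}$, and

$$M_I(A)=\mathbb P(X_I\cap A=\emptyset).$$

An *on–off schedule* has $p\ge2$ bursts of length $\delta_1$ and gaps of length $\delta_2$. For such a schedule we set

$$\sigma=\frac{T-b}{\tau}=\frac{(p-1)\delta_2}{\tau}.$$

**Theorem 3.2.** *Let $A\subset\mathbb R^d$ be open or closed.*

*a) For every schedule $I$ with battery $b$,*

$$M_I(A)\le M_{[0,b]}(A)^{\tanh1}.$$

*b) For every on–off schedule $I$ with battery $b$,*

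$$M_I(A)\le M_{[0,b]}(A)^{\kappa(\sigma)}.$$

*In particular, $M_I(A)\le M_{[0,b]}(A)$ whenever $T-b\ge\tau$. If $p=2$, this last inequality holds for every $\delta_2$.*

**Remark 1.** The condition $T-b\ge\tau$ involves neither the region nor the burst length. For example, let $S$ be convex and let the drift be the Ornstein–Uhlenbeck drift $-x/t_0$. Then $\tau\le2t_0$ by Proposition 2.2 ii), so a total off time of $2t_0$ is enough, however many equal gaps it is divided into.

**Remark 2.** Since $x^c\le1-c(1-x)$ for $x,c\in[0,1]$, part a) shows that every schedule keeps at least $76\%$ of the probability of detecting any given region.

### 3.1 Estimation of the home range

Theorem 3.2 applies to three usual estimators: the union of balls of Devroye and Wise (1980), the recorded set itself, and its convex hull. Let $\mathcal N(\eta)$ be the least number of closed balls of radius $\eta$, centred in $S$, that cover $S$.

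**Corollary 3.3.** *Let $c=\tanh1$ for a general schedule and $c=\kappa(\sigma)$ for an on–off schedule. For all $\varepsilon,\eta>0$,*

$$\frac{\mathbb E\,\mu\big(S\setminus B(X_I,\varepsilon)\big)}{\mu(S)}\le\left(\frac{\mathbb E\,\mu\big(S\setminus B(X_{[0,b]},\varepsilon)\big)}{\mu(S)}\right)^{c},\tag{1}$$

$$\mathbb P\big(d_H(X_I,S)>\varepsilon+\eta\big)\le\mathcal N(\eta)\,\mathbb P\big(d_H(X_{[0,b]},S)>\varepsilon\big)^{c}.\tag{2}$$

*If $d=2$ and $I$ is an on–off schedule with $T-b\ge\tau$, the convex hull of $X_I$ has expected perimeter at least that of the convex hull of $X_{[0,b]}$.*

*Proof.* For (1), apply the theorem to $A=B(x,\varepsilon)$, average over $x\in S$ and use Jensen's inequality.

For (2), take the centres $x_j$ of a minimal $\eta$-cover. On the event on the left, $X_I$ misses some $B(x_j,\varepsilon)$. If $X_{[0,b]}$ misses one of these balls, then $d_H(X_{[0,b]},S)>\varepsilon$. The theorem and a union bound give (2).

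Finally, applying the theorem to open half-planes orders the support functions of the two hulls stochastically in each direction. Cauchy's perimeter formula gives the last claim. ∎

## 4 Some examples in which switching off is harmful

The next result shows that the exponents cannot be improved. This is so even when the home range and the missed region are balls and $\delta_1=\delta_2$, the choice made in the distance simulations of CFH.

**Theorem 4.1.** *Let $d\ge2$, and suppose that either*

*a) $0<\sigma_0<1$ and $c>\kappa(\sigma_0)$, or*

*b) $p\ge3$ and $c>1-\frac2p\big(1-\frac2p\big)^2$.*

*Then there are a ball $S$, a point $x_0\in S$, numbers $0<\varepsilon<\varepsilon'$, smooth functions $f_n$, and on–off schedules $I_n$ with $\delta_1=\delta_2$ and batteries $b_n$, such that the processes with drifts $-\frac12\nabla f_n$ satisfy*

$$u_n:=\mathbb P\big(d_H(X_{[0,b_n]},S)>\varepsilon\big)\to0,\qquad\frac{M_{I_n}\big(B(x_0,\varepsilon')\big)}{u_n^{\,c}}\to\infty.\tag{3}$$

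*In case a), $\sigma\ge\sigma_0$ for every $n$. In case b), every $I_n$ has $p$ bursts.*

Observe that

$$M_{[0,b_n]}\big(B(x_0,\varepsilon')\big)\le u_n,\qquad M_{I_n}\big(B(x_0,\varepsilon')\big)\le\mathbb P\big(d_H(X_{I_n},S)>\varepsilon'\big).$$

Case a) therefore shows that $\kappa(\sigma_0)$ is the best exponent valid for all $\sigma\ge\sigma_0$, both in Theorem 3.2 b) and in (2). In particular, the threshold $\tau$ cannot be replaced by a smaller multiple of $\tau$. Letting $\sigma_0\to0$ shows that $\tanh1$ is best possible in Theorem 3.2 a).

Case b) with $c=1$ shows that, for each $p\ge3$, gaps can multiply the probability of a large Hausdorff error by an arbitrarily large factor.

**Remark 3.** In these examples the potential has a narrow valley that winds in and out of the ball as it climbs. The parts outside the ball form separate stretches. Low stretches are easy to reach but steep, so the animal rarely stays in them. High stretches are flatter but hard to reach. To miss the ball under uninterrupted observation, the animal must remain in one stretch. Under the on–off scheme it can cross from one stretch to the next during the gaps, and the time it spends climbing and descending uses up the battery.

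**Remark 4.** Without reversibility no positive exponent works. Rotate a stationary reflected Brownian motion in the unit disc at angular speed $\omega$, which produces the drift $\omega(-x_2,x_1)$. Take four bursts, each lasting a quarter turn, with gaps of three quarters of a turn. As $\omega\to\infty$, the half-plane $A=\{x_1>0\}$ has $M_I(A)\to1/4$, while $M_{[0,b]}(A)\to0$.

## 5 Concluding Remarks

For the probability of missing a region, the advantage of the on–off scheme observed by CFH is guaranteed when $p=2$ or $T-b\ge\tau$. It can fail for every $p\ge3$ and below every smaller threshold. The function $\kappa$ gives the exact worst case.

The examples that reach this worst case are extreme. They involve steep drifts, rare events and errors comparable with the diameter of $S$, so they do not conflict with the simulations of CFH.

The exponent $\kappa(\sigma)$ is sharp when $p$ is unrestricted. We have not determined the best exponent for a fixed $p\ge3$ and $\sigma<1$.

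## 6 Appendix

### 6.1 Proof of Theorem 3.2 a)

It is enough to treat open $A$. Indeed, $X_I$ is compact, so for closed $A$ the miss probabilities of the open $1/k$-neighbourhoods of $A$ increase to $M_I(A)$.

Let $V=k\,\mathbb I_A$. Since $A$ is open, the paths are continuous and the bursts have positive length,

$$Z_I:=\mathbb E\exp\Big(-\int_IV(X_t)\,dt\Big)\downarrow M_I(A)\qquad\text{as }k\to\infty.$$

So it suffices to prove both parts of the theorem with $Z$ in place of $M$, for fixed $k$. Put

$$Q_t=e^{t(\mathcal L-V)},\qquad\mathcal E_V(\phi)=\mathcal E(\phi)+\int V\phi^2d\pi.$$

Using the Feynman–Kac formula, define $L\ge0$ by

$$e^{-L}=Z_{[0,b]}=\langle1,Q_b1\rangle=\|Q_{b/2}1\|_2^2.$$

The first part of the next lemma is an instance of Stein's (1956) interpolation. The second is a finite-time form of the Donsker–Varadhan (1975) lower bound.

**Lemma 6.1.** *i) Let $0<\theta<1$, $q=2/(1-\theta)$ and $q^*=2/(1+\theta)$. Then $\|Q_t\|_{q\to q^*}\le e^{-\theta L}$ for all $t\ge\theta b$.*

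*ii) If $\phi\in H^1$ lies between two positive constants and $\|\phi\|_2=1$, then*

$$L\le b\,\mathcal E_V(\phi)+\operatorname{Ent}(\phi^2).$$

*Proof.* Let $h$ lie between two positive constants, with $\|h\|_q=1$. The $L^2$-valued function

$$F(z)=Q_{zb/2}\,h^{(1-z)/(1-\theta)}$$

is bounded and continuous on the strip $0\le\operatorname{Re}z\le1$, and analytic inside it. The operators $Q_{iy}$ are unitary. Hence $\|F(z)\|_2=\|h^{q/2}\|_2=1$ when $\operatorname{Re}z=0$. When $\operatorname{Re}z=1$, the power of $h$ has modulus one, and positivity of $Q_{b/2}$ gives $\|F(z)\|_2\le\|Q_{b/2}1\|_2=e^{-L/2}$.

The three lines theorem gives $\|Q_{\theta b/2}h\|_2\le e^{-\theta L/2}$. By positivity and density,

$$\|Q_{\theta b/2}\|_{q\to2}\le e^{-\theta L/2}.\tag{4}$$

By duality the same bound holds from $L^2$ to $L^{q^*}$. Writing $Q_t=Q_{\theta b/2}Q_{t-\theta b}Q_{\theta b/2}$ proves i).

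For ii), Jensen's inequality for the spectral measure of $\phi$, followed by (4), gives

$$-\theta b\,\mathcal E_V(\phi)\le\log\langle\phi,Q_{\theta b}\phi\rangle\le-\theta L+2\log\|\phi\|_{2/(1-\theta)}.$$

The last term is $\theta\operatorname{Ent}(\phi^2)+o(\theta)$. Divide by $\theta$ and let $\theta\to0$. ∎

**Lemma 6.2.** *Let $r:[0,T]\to\mathbb R$ be continuous and piecewise linear, with slope $2/b$ on the bursts and slope at least $-2/\tau$ on the gaps. Then*

$$\log Z_I\le-\frac Lb\int_I\operatorname{sech}^2r(t)\,dt.$$

*Proof.* Start from $h_0=1$, and let $h_t$ evolve by $Q$ during bursts and by $P$ during gaps. The Markov property and self-adjointness give $Z_I=\int h_T\,d\pi$. We have $e^{-kb}\le h_t\le1$. The map $t\mapsto h_t$ is continuous in $L^2$. Away from the switching times it is continuously differentiable, with values in the domain of $\mathcal L$.

Set

$$q(t)=1+e^{-2r(t)},\qquad y(t)=\log\|h_t\|_{q(t)},\qquad\phi_t=\frac{h_t^{q/2}}{\|h_t^{q/2}\|_2}.$$

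Differentiating and using the chain rule in $H^1$, we get, except at finitely many times,

$$y'=\frac{q'}{q^2}\operatorname{Ent}(\phi_t^2)-\frac{4(q-1)}{q^2}\,\mathcal E(\phi_t)-\mathbb I_I(t)\int V\phi_t^2\,d\pi.$$

Here $4(q-1)/q^2=\operatorname{sech}^2r\le1$ and $q'/q^2=-\frac12r'\operatorname{sech}^2r$.

During a burst, $V\ge0$ and Lemma 6.1 ii) give

$$y'\le-\operatorname{sech}^2r\,\Big(\frac1b\operatorname{Ent}(\phi_t^2)+\mathcal E_V(\phi_t)\Big)\le-\frac Lb\operatorname{sech}^2r.$$

During a gap, the definition of $\tau$ gives

$$y'\le\operatorname{sech}^2r\,\Big(\frac1\tau\operatorname{Ent}(\phi_t^2)-\mathcal E(\phi_t)\Big)\le0.$$

Now integrate, using $y(0)=0$ and $\log Z_I\le y(T)$. ∎

To prove part a), let $r$ start at $-1$ and stay constant on the gaps. Then

$$\frac1b\int_I\operatorname{sech}^2r(t)\,dt=\frac12\int_{-1}^1\operatorname{sech}^2s\,ds=\tanh1.\qquad∎$$

### 6.2 Proof of Theorem 3.2 b)

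Here $Z_I=\langle1,Q_{\delta_1}(P_{\delta_2}Q_{\delta_1})^{p-1}1\rangle$. If $p=2$, then

$$Z_I=\langle Q_{\delta_1}1,P_{\delta_2}Q_{\delta_1}1\rangle\le\|Q_{\delta_1}1\|_2^2=e^{-L}.$$

From now on let $p\ge3$ and $m=1-\sigma$.

**Case 1: $m\le1/p$.** We alternate Lemma 6.1 i) with hypercontractivity, in the manner of the checkerboard estimate of Guerra, Rosen and Simon (1975). Take

$$\theta=\min\{1/p,\ \tanh(\delta_2/\tau)\}.$$

Then $\delta_1\ge\theta b$, so $\|Q_{\delta_1}\|_{q\to q^*}\le e^{-\theta L}$. Also

$$\frac{q-1}{q^*-1}=\Big(\frac{1+\theta}{1-\theta}\Big)^2\le e^{4\delta_2/\tau},$$

so $\|P_{\delta_2}\|_{q^*\to q}\le1$. Hence $Z_I\le e^{-p\theta L}$.

It remains to check that $p\theta\ge K(m_+)$. This is clear if $\theta=1/p$. Otherwise $\theta=\tanh(\delta_2/\tau)<1/p$. We have

$$\frac{\delta_2}\tau=\frac1p+\frac{1/p-m}{p-1},$$

and on $[1/p,\delta_2/\tau]$ the derivative of $\tanh$ is at least $1-p^{-2}\ge(p-1)/p$. Therefore

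$$p\theta\ge K(1/p)+\frac1p-m\ge K(m_+),$$

because $K$ is $1$-Lipschitz.

**Case 2: $1/p<m<1$.** Apply Lemma 6.2 with $r(0)=-m$ and slope $-2/\tau$ on the gaps. Let $t$ be uniformly distributed on $I$. We must show that $\mathbb E\operatorname{sech}^2r(t)\ge K(m)$.

Suppose $t$ falls in the $j$th burst. Put $\Gamma=(2j-1-p)/p$, and let $U'$ be the position of $t$ within that burst, rescaled to $[-1,1]$. Then $\Gamma$ and $U'$ are independent, and both $U'$ and $U=\Gamma+U'/p$ are uniform on $[-1,1]$. With $\rho=1-p\delta_2/\tau\in(0,1)$,

$$r(t)=\rho\,\Gamma+\frac{U'}p=\rho\,U+\frac{1-\rho}p\,U',\qquad m=\rho+\frac{1-\rho}p.$$

Suppose first that $m\le1/2$. Then $r(t)$ is a convex combination of $mU$ and $mU'$ with fixed weights. Since $\operatorname{sech}^2$ is concave on $[-1/2,1/2]$, the claim follows.

Now suppose that $m>1/2$. The function $H(s)=\operatorname{sech}^2s+s^2$ is convex. So $s\mapsto\mathbb EH(\rho\Gamma+sU')$ is even and convex, hence nondecreasing for $s\ge0$. Comparing $s=1/p$ with $s=\rho/p$ gives

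$$\mathbb E\operatorname{sech}^2r(t)\ge K(\rho)-\frac{1-\rho^2}{3p^2}.\tag{5}$$

On the other hand,

$$-K'(s)=\frac{\sinh2s-2s}{2s^2\cosh^2s}\ge\frac{2s}{3\cosh^2s}.$$

Since $m-\rho=(1-\rho)/p$ and $m+\rho\ge m(1+\rho)$, it follows that

$$K(\rho)-K(m)\ge\frac{m^2-\rho^2}{3\cosh^2m}\ge\frac{(1-\rho^2)\,m}{3p\cosh^2m}\ge\frac{1-\rho^2}{3p^2}.$$

The last step uses $\cosh^2m\le3m\le pm$ on $[1/2,1]$; by convexity it is enough to check the two endpoints. Together with (5), this proves the claim. ∎

### 6.3 Proof of Theorem 4.1

We may assume that $c\le1$. The following lemma reduces the theorem to the choice of one real function $w(t)$, which will be the height of the potential along an unlikely path.

**Lemma 6.3.** *Let $I$ be an on–off schedule with battery $1$, let $0<\tau_0<\tau_1$, and let $w:[0,T]\to(0,\infty)$ be Lipschitz. Denote by $J_i$ the connected components of $w(I)$, and suppose that the numbers $\lambda_i$ satisfy*

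$$\lambda_i>\frac{\max J_i}{\tau_0},\qquad\lambda_i+\min J_i\ge1.\tag{6}$$

*Put $\lambda(v)=\lambda_i$ for $v\in J_i$ and $\lambda(v)=v/\tau_0$ otherwise. Assume that*

$$C:=\frac{w(0)+w(T)}2+\int_0^T\Big(\lambda(w)+\frac{(w')^2}{16\lambda(w)}\Big)dt<c\le 1.\tag{7}$$

*Then (3) holds with $I_n=I/n$ for suitable $S,x_0,\varepsilon,\varepsilon'$ and $f_n$. The $n$th process has $\tau\le\tau_1/n$.*

The construction keeps $|\nabla W|^2/W$ bounded below, where $W$ is the limiting potential. This choice is suggested by the theorem of Chewi and Stromme (2024) that this ratio governs the logarithmic Sobolev constant at low temperature. The proof does not use that theorem.

*Proof.* Fix a small $\eta>0$.

**Step 1: the profile of the valley.** Choose smooth functions $\zeta_i$ with values in $[0,1]$, equal to $1$ on $B(J_i,\eta)$ and supported in $B(J_i,2\eta)$. For small $\eta$ these supports are disjoint and avoid $0$. By (6),

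$$\tilde\lambda(v):=\frac v{\tau_0}+\sum_i\zeta_i(v)\Big(\lambda_i-\frac v{\tau_0}\Big)\ge\frac v{\tau_0}.$$

Let $\tilde C$ be the quantity in (7) with $\tilde\lambda$ in place of $\lambda$. Dominated convergence gives $\tilde C\to C$ as $\eta\to0$. We may thus assume that

$$(1+\eta^2)\,\tilde C<c\,\Big(\frac1{1+\eta^2}-\eta\Big),\qquad(1+2\eta)^2\tau_0\le\tau_1.\tag{8}$$

Define $\psi:\mathbb R\to\mathbb R$ by $\psi(0)=0$ and

$$\psi'(s)=\sqrt{\frac{v}{\tau_0\tilde\lambda(v)}},\qquad v=\frac{2s^2}{\tau_0}.$$

Then $\psi$ is a smooth diffeomorphism with $0<\psi'\le1$, and $\psi'=1$ near $0$ and outside a compact set. Define $W_1$ by $W_1(\psi(s))=2s^2/\tau_0$. Differentiation gives

$$(W_1')^2=8\,\tilde\lambda(W_1).\tag{9}$$

**Step 2: the potential and the domain.** Choose a smooth $\chi:\mathbb R\to[-1,1]$ that equals $1$ where $W_1\in\bigcup J_i$ and equals $-1$ where $W_1\notin\bigcup B(J_i,\eta)$. Choose $\beta>0$ with $\beta\sup|\chi'|\le\eta$, and let $N=\max\{2/\tau_0,16/\beta^2\}$. For $z\in\mathbb R^d$ put

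$$G(z)=\frac{2z_1^2}{\tau_0}+N\sum_{j\ge2}z_j^2,\qquad\Phi_0(z)=\big(\psi(z_1),\ z_2+\beta\chi(\psi(z_1)),\ z_3,\dots,z_d\big).$$

The map $\Phi_0-\mathrm{id}$ is bounded. The Jacobian matrix of $\Phi_0$ is triangular, with diagonal entries in $[\min\psi',1]$ and a single off-diagonal entry, of size at most $\eta$.

Let $\zeta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $B(0,1)$ and to $0$ outside $B(0,2)$. Set

$$\Phi(z)=z+\zeta(z/R)\big(\Phi_0(z)-z\big).$$

Up to an error $O(1/R)$, the Jacobian matrix of $\Phi$ has the form just described. For large $R$, then, $\Phi$ is a proper local diffeomorphism of $\mathbb R^d$, hence a diffeomorphism. It is $(1+2\eta)$-Lipschitz, and we may assume that $\{G\le3\}\subset B(0,R)$.

Put $W=G\circ\Phi^{-1}$. The set $\{W\le3\}$ lies in $B(0,2R)$, and on this set

$$W(x)=W_1(x_1)+N\big(x_2-\beta\chi(x_1)\big)^2+N\sum_{j\ge3}x_j^2.\tag{10}$$

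Let $e_2$ be the second coordinate vector. Choose $D>2R$ so large that

$$|x+De_2|\le D+x_2+\beta/4\qquad\text{for }x\in B(0,2R).\tag{11}$$

Define

$$S=B(-De_2,2D),\qquad x_0=-3De_2,\qquad\varepsilon=3D,\qquad\varepsilon'=3D+\beta/4,$$

$$f_n=nW+(\log\det\nabla\Phi)\circ\Phi^{-1}.$$

Since $\Phi$ is the identity outside $B(0,2R)\subset\operatorname{int}S$, it maps $S$ onto $S$. The stationary law for $f_n$ is the image under $\Phi$ of the law proportional to $e^{-nG}\mathbb I_S$. The Hessian of $nG$ is at least $(4n/\tau_0)\mathrm{Id}$. Proposition 2.2 and (8) give $\tau\le\tau_1/n$.

**Step 3: large deviations.** Let $Y$ be the diffusion in $\mathbb R^d$, without reflection, given by

$$dY_t=n^{-1/2}dB_t-\frac1{2n}\nabla f_n(Y_t)\,dt,$$

with initial density proportional to $e^{-f_n}$ on $\mathbb R^d$. We can couple it with $X$ so that $X_{t/n}=Y_t$ for as long as $Y$ has stayed in $\operatorname{int}S$.

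The drifts are uniformly Lipschitz and converge uniformly to $-\frac12\nabla W$. The initial laws satisfy a large deviation principle with speed $n$ and good rate function $W$. By the Freidlin–Wentzell theorem, which is uniform over starting points in compact sets (Freidlin and Wentzell, 2012, Chapter 5), $Y$ satisfies a large deviation principle in $C([0,s],\mathbb R^d)$ with speed $n$. The rate of an absolutely continuous path is

$$\begin{aligned}\mathcal A_s(\gamma)&=W(\gamma(0))+\frac12\int_0^s\Big|\gamma'+\frac12\nabla W(\gamma)\Big|^2dt\\&=\frac{W(\gamma(0))+W(\gamma(s))}2+\int_0^s\Big(\frac{|\gamma'|^2}2+\frac{|\nabla W(\gamma)|^2}8\Big)dt,\end{aligned}$$

and other paths have infinite rate. The last integrand is at least $\frac12|(W\circ\gamma)'|$. Hence $\mathcal A_s(\gamma)\ge\max W(\gamma)$. The same argument applied to (7) gives $\max w\le C<1$.

**Step 4: the on–off record.** Define $\gamma_1(t)>0$ by $W_1(\gamma_1(t))=w(t)$, and let

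$$\gamma=\big(\gamma_1,\ \beta\chi(\gamma_1),\ 0,\dots,0\big).$$

By (9) and (10), $\mathcal A_T(\gamma)\le(1+\eta^2)\tilde C$. On $I$ the second coordinate of $\gamma$ equals $\beta$. Every path close enough to $\gamma$ therefore stays in $\operatorname{int}S$ and has second coordinate above $\beta/2$ on $I$. Such a path misses $B(x_0,\varepsilon')$ at all times in $I$. Consequently

$$\liminf_n\frac1n\log M_{I/n}\big(B(x_0,\varepsilon')\big)\ge-(1+\eta^2)\,\tilde C.\tag{12}$$

**Step 5: the uninterrupted record.** Suppose that $W(Y)<2$ on $[0,1]$ and that $d_H(X_{[0,1/n]},S)>3D$. For every recorded point $x$,

$$3D<\sup_{y\in S}|y-x|=2D+|x+De_2|,$$

so $x_2\ge-\beta/4$ by (11). It follows that $u_n\le\mathbb P(Y\in\mathcal F)$, where $\mathcal F$ is the closed set of paths on $[0,1]$ with $\max W(\gamma)\ge2$ or $\min\gamma_2\ge-\beta/4$.

Let $\gamma\in\mathcal F$ have $\mathcal A_1(\gamma)<1$. Then $W(\gamma)<1$ throughout, so $\gamma_2\ge-\beta/4$. By (10) and the choice of $N$, we also have $|\gamma_2-\beta\chi(\gamma_1)|\le\beta/4$. Thus $\chi(\gamma_1)\ge-1/2$. By continuity, $W_1(\gamma_1)$ stays in a single $B(J_i,\eta)$.

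By (10), the derivative of $W$ along the vector $(1,\beta\chi'(x_1),0,\dots,0)$ is $W_1'(x_1)$. With (9), this gives $|\nabla W(\gamma)|^2\ge8\lambda_i/(1+\eta^2)$. Using (6),

$$\mathcal A_1(\gamma)\ge\min J_i-\eta+\frac{\lambda_i}{1+\eta^2}\ge\frac1{1+\eta^2}-\eta.$$

Therefore

$$\limsup_n\frac1n\log u_n\le-\Big(\frac1{1+\eta^2}-\eta\Big).$$

Together with (8) and (12), this proves (3). ∎

In both cases of the theorem we take $\delta_1=\delta_2=1/p$, so that $T=2-1/p$ and the bursts start at the times $t_i=2i/p$. We define $w$ on $[0,T/2]$ and extend it by $w(T-t)=w(t)$.

**Case a).** Choose $\sigma_1\in(\sigma_0,1)$ with $\kappa(\sigma_1)<c$. Put

$$m=1-\sigma_1,\qquad\tau_0=1/\sigma_1,\qquad\vartheta(t)=\tanh\big(m(1-t)\big).$$

Let $w(0)=1/p$ and $w'=4\vartheta\Lambda$, where

$$\Lambda(t)=\begin{cases}1-w(t_i)&\text{on the burst starting at }t_i,\\ \sigma_1w(t)&\text{on the gaps.}\end{cases}$$

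By Gronwall's inequality $w$ is bounded uniformly in $p$. Over one period,

$$w(t_{i+1})=w(t_i)+\frac2p\cdot2\vartheta(t_i)\big(1-m\,w(t_i)\big)+O(p^{-2}).$$

This is an Euler scheme. As $p\to\infty$, $w$ therefore converges uniformly on $[0,T/2]$ to the solution of $\bar w'=2\vartheta\,(1-m\bar w)$ with $\bar w(0)=0$. That solution is given by

$$1-m\bar w(t)=\frac{\cosh^2(m(1-t))}{\cosh^2m}.$$

Its maximum on $[0,1]$ is $\tanh^2(m)/m<m$. Hence $(1+\sigma_1)\max\bar w<(2-m)m\le1$.

For large $p$ it follows that $\lambda_i:=1-w(t_i)>\sigma_1\max w$, and that $w$ is positive and strictly increasing on $[0,T/2]$. So $\min J_i=w(t_i)$, condition (6) holds, and $\lambda(w(t))=\Lambda(t)$. Moreover,

$$C=\frac1p+2\int_0^{T/2}(1+\vartheta^2)\Lambda\,dt\ \longrightarrow\ \int_0^1(1+\vartheta^2)(1-m\bar w)\,dt.$$

The limit equals

$$\int_0^1\frac{\cosh(2m(1-t))}{\cosh^2m}\,dt=\frac{\tanh m}m=\kappa(\sigma_1)<c.$$

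Fix $p$ so large that $C<c$ and $\tau_1:=(1-1/p)/\sigma_0>\tau_0$. Lemma 6.3 gives (3). The schedule $I/n$ has total off time $(1-1/p)/n$, and $\tau\le\tau_1/n$, so $\sigma\ge\sigma_0$.

**Case b).** Put $\vartheta=1-2/p$. Let $w(0)=1/\tau_0$, with $w'=4\vartheta$ on $[0,1/p]$ and $w'=w/\tau_0$ on $[1/p,T/2]$. Take $\lambda_i=1$ for the lowest component of $w(I)$, and $\lambda_i=1-4\vartheta/p\ge1/2$ for the others. Condition (6) holds when $\tau_0$ is large.

As $\tau_0\to\infty$, the contributions to $C$ of the endpoints and of the gaps vanish, and

$$C\longrightarrow\frac2p(1+\vartheta^2)+\frac{p-2}p\Big(1-\frac{4\vartheta}p\Big)=1-\frac2p\Big(1-\frac2p\Big)^2<c.$$

Lemma 6.3, with $\tau_0$ large and any $\tau_1>\tau_0$, completes the proof. ∎
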